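\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Cc}{\mathscr{C}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks
\begin{document}

\title{A Sharp Logarithmic Mode Count for Galerkin/Neural-Network Stability Certificates of 1-D Parabolic PDEs With an Unknown Reaction $f(\xi)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Galerkin/neural-network control, the unknown reaction of a parabolic partial differential equation (PDE) is known only through a network that fits its projection onto $m$ slow modes. The singular perturbation argument that carries stability from this model to the PDE needs at least order $\sqrt L$ modes, where $L$ is the Lipschitz bound of the reaction. This paper shows that the right order is $\log L$. We consider one-dimensional PDEs with distributed actuators and sensors, a reaction independent of position and time, and switching event-triggered output feedback. First, a robust input-to-state stability certificate for the slow model transfers to the PDE once $m\ge M\log(2+L)$, for data that are small relative to the radius on which the fit holds. Here $M$ depends on the linear part of the plant, the controller, the certificate, and the accuracy and Lipschitz constant of the network. No spectral gap is assumed. Second, the logarithm cannot be improved. On an explicit rod with $m\le c\log L$, a reaction consistent with a certified model makes the output grow exponentially, from arbitrarily small data, under every causal controller obeying a prescribed gain bound. Finally, for this rod and a fixed controller, the largest relative model error that still guarantees stability is $\min\{L^{-1/(4m)},\sqrt m\,L^{-1/(2m)}\}$ up to constant factors, for all $m$ and all large $L$.
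\end{abstract}

\begin{IEEEkeywords}
Event-triggered control, parabolic partial differential equation systems, Galerkin method, neural network, unknown nonlinearities, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{eaction} and diffusion processes are commonly controlled through low-order models. The Galerkin method keeps the first $m$ eigenmodes of the spatial operator, a controller is designed for them, and a singular perturbation argument accounts for the remaining modes \cite{CD}. When measurements travel over a network, the controller can be implemented with the switching event trigger of Selivanov and Fridman \cite{SF16}, which waits for a fixed time after each transmission. Katz and Mironchenko \cite{KM} studied this trigger for infinite-dimensional systems.

In many processes the reaction law is unknown. Wu and Li \cite{WL} proposed to fit the nonlinearity of the slow system by a neural network (NN) and to design against the fitting error. Sun, Zhang, Wu and Zhang \cite{Sun} combined this approach with the switching trigger. Their Theorem~5 states that the design carries over to the partial differential equation (PDE) when the discarded modes are fast enough. Its proof needs the first discarded eigenvalue to dominate a Lipschitz-type constant of the reaction. If only a Lipschitz bound $L$ is available, this means $|\lambda_{m+1}|>L$, so $m$ must be at least of order $\sqrt L$. The dependence on $L$ matters because the fit does not determine $L$. It has to be postulated, and for an unknown law one would like to postulate a very large value.

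Direct Lyapunov treatments of spillover in semilinear heat equations were given by Katz and Fridman \cite{KF} and by Selivanov and Fridman \cite{SF25}. They start from a known Lipschitz or sector bound on the reaction itself, and do not ask what a fitted slow model reveals about it. Residual modes are also included in recent certificates for learned controllers \cite{Bia}. Werner and Peherstorfer \cite{WP} observed numerically that a feedback for a learned reduced model can destabilize the true linear plant.

However, we know of no result that determines how many modes a fitted model needs before its certificate can be trusted. This paper answers the question for reactions $f(\xi)$ that do not depend on position or time, which is the class in \cite{Sun}. The contributions are as follows.
\begin{itemize}
\item For every spatial operator of the class in \cite{Sun}, a robust input-to-state stability (ISS) certificate with given constants transfers to the PDE with $O(\log L)$ modes, on a region proportional to that of the fit (Theorem~\ref{t1}). The measured output is used in both the controller and the trigger. No argument that also covers position-dependent reactions can give this, since those need at least order $L$ modes (Section~\ref{s5b}).
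\item On a rod with mixed boundary conditions, we determine how small the slow projection of a Lipschitz reaction with a given sector bound can be. The estimate is sharp up to absolute constants in all parameters (Theorem~\ref{t2}).
\item For an explicit actuator and sensor on this rod, the least visible reactions act as obstacles and defeat every causal controller of prescribed gain. This gives the exact order of the tolerable model error (Theorem~\ref{t3}) and shows that order $\log L$ modes are necessary in the worst case (Corollary~\ref{c1}).
\end{itemize}

Several tools are borrowed. Localizing functions of an operator by finite propagation speed goes back to Cheeger, Gromov and Taylor \cite{CGT}, and cutoffs built by repeated averaging are classical \cite[Sec.~1.3]{Hor}. Testing against a positive eigenfunction is Kaplan's method \cite{Kap}. The special effect of a rapidly varying reaction on flat profiles is known in homogenization \cite{CDN}.

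Section~\ref{s2} recalls two published results, and Section~\ref{s3} states the problem. Section~\ref{s4} contains the transfer theorem and the visibility estimate. Section~\ref{s5} gives the examples that prove sharpness, and Section~\ref{s6} concludes.

\textit{Notations:} $\one_E$ is the indicator of a set $E$ and $|E|$ is its Lebesgue measure. We write $a_+=\max\{a,0\}$ and $(k*r)(t)=\int_0^tk(t-s)r(s)ds$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $m$ or $L$.

\section{Preliminaries}\label{s2}
\begin{lemma}[Tur\'an--Nazarov inequality, see \cite{Naz}]\label{l1}
There is an absolute constant $C\ge1$ with the following property. If $v(p)=\sum_{j=0}^{n}v_je^{i\omega_jp}$ with real $\omega_j$, $I$ is a bounded interval, and $E\subset I$ has positive measure, then
\[
\sup_I|v|\le\big(C|I|/|E|\big)^{n}\sup_E|v| .
\]
\end{lemma}

\begin{lemma}[see \cite{Mil}]\label{l2}
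Let $k\in L^1(0,\infty)$ be positive, continuous, nonincreasing and log-convex on $(0,\infty)$. Then the solution of $r+k*r=k$ satisfies $r\ge0$ and $\int_0^\infty r\le1$.
\end{lemma}

\section{Problem Formulation}\label{s3}
\subsection{Description of the PDE System}
On a compact interval $\Omega$, consider
\begin{equation}\label{pde}
\left\{\begin{aligned}
\xi_t&=a_1(p)\xi_p+(a_2(p)\xi_p)_p+f(\xi)\\
&\quad+b_2(p)u(t)+b_1(p)d(t),\\
y(t)&=\textstyle\int_\Omega\bar c(p)\xi(p,t)dp,\qquad \xi(\cdot,0)=\xi_0,
\end{aligned}\right.
\end{equation}
with a homogeneous Dirichlet, Neumann or Robin condition at each end. The state is scalar, while $u$, $d$ and $y$ may be vectors. The functions $a_1,a_2$ are continuous with $a_2>0$, the functions $b_1,b_2,\bar c$ are square integrable, and $d$ is bounded and measurable. We write $\B_1,\B_2,\Cc$ for the bounded input and output operators.

Given a gain $K$, a waiting time $h>0$ and a threshold $\sigma\ge0$, the controller is
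\begin{equation}\label{ctrl}
\begin{aligned}
u(t)&=-Ky(t_k),\quad t\in[t_k,t_{k+1}),\quad t_0=0,\\
t_{k+1}&=\inf\{t\ge t_k+h:|y(t)-y(t_k)|\ge\sigma|y(t)|\},
\end{aligned}
\end{equation}
where $\inf\emptyset=\infty$. The Euclidean norm in \eqref{ctrl} may carry a positive definite weight, as in \cite{Sun}.

\subsection{Slow and Fast Subspaces}
Let $\rho=\exp\int a_1/a_2$. The operator $\A v=\rho^{-1}(\rho a_2v')'$ is self-adjoint in $\Hs=L^2(\Omega,\rho\,dp)$, whose norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. It has orthonormal eigenfunctions $\phi_j$ and eigenvalues $\lambda_1>\lambda_2>\cdots$, with $\lambda_j\le-cj^2$ for large $j$. Let $P$ be the orthogonal projection onto $\Hs_m=\operatorname{span}\{\phi_1,\dots,\phi_m\}$, and let $Q$ be the complementary projection.

Put $\mu=1+(\lambda_1)_+$ and $\|v\|_j=\|(\mu-\A)^{j/2}v\|$ for $j=-1,0,1$. The space $\V=\{v:\|v\|_1<\infty\}$ consists of the $H^1$ functions that vanish at the Dirichlet ends, and $\|v\|_\infty+\|v'\|\le C\|v\|_1$. If $f$ is Lipschitz and $\xi_0\in\V$, then \eqref{pde}--\eqref{ctrl} has a unique global solution, which is continuous in $\V$.

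\subsection{NN Model and Its Certificate}
A model is a map $F:\Hs_m\to\Hs_m$ with $F(0)=0$ and Lipschitz constant at most $\ell$. For the bias-free sigmoid networks of \cite{WL,Sun}, such an $\ell$ can be computed from the weights.

\begin{assumption}[Fit]\label{a1}
The function $f:\R\to\R$ is $L$-Lipschitz, $f(0)=0$, and for some $\delta\ge0$ and $R\in(0,\infty]$,
\[
\|Pf(x)-F(x)\|\le\delta\|x\|,\qquad x\in\Hs_m,\ \|x\|\le R .
\]
\end{assumption}

This is the relative error bound used in \cite{Sun}. For a signal on $[0,T]$ and a rate $\alpha>0$, write
\[
[v]_j=\operatorname*{ess\,sup}_{0\le t\le T}e^{\alpha t}\|v(t)\|_j,\qquad[v]=[v]_0,
\]
and use the same bracket for inputs and outputs. The uncertain slow closed-loop system in $\Hs_m$ is
\begin{equation}\label{slow}
\left\{\begin{aligned}
&\dot x=\A x+F(x)+\Delta-P\B_2Kq+w,\\
&\|\Delta(t)\|\le\delta\|x(t)\|,\\
&q(t)=\Cc x(t_k),\quad t\in[t_k,t_k+h),\\
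&|q(t)-\Cc x(t)|\le\sigma|\Cc x(t)|,\quad t\in[t_k+h,t_{k+1}).
\end{aligned}\right.
\end{equation}
Here $\Delta,q,w$ are bounded and measurable, $t_0=0$, and $t_k+h\le t_{k+1}\le\infty$.

\begin{assumption}[Certificate]\label{a2}
There are $\alpha,\gamma>0$ such that every solution of \eqref{slow}, on every interval $[0,T]$, satisfies
\[
[x]\le\gamma\big(\|x(0)\|+[w]\big).
\]
\end{assumption}

\begin{remark}
Assumption~\ref{a2} involves only the finite-dimensional model. It holds if a functional $V\ge c\|x\|^2$, with $V(0)\le C\|x(0)\|^2$ and no upward jumps, satisfies $\dot V\le-2\alpha'V+C\|w\|^2$ along \eqref{slow} for some $\alpha'>\alpha$. The matrix inequalities of \cite{SF16,Sun} are designed to give estimates of this type. We do not use their particular form.
\end{remark}

The objective is to find how large $m$ must be, in terms of $L$, for Assumptions~\ref{a1} and~\ref{a2} to imply stability of the PDE.

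\section{From the Slow Model to the PDE System}\label{s4}
\subsection{Flat Profiles in the Slow Subspace}
Constants solve $\A v=0$ locally. As a result, $\Hs_m$ contains profiles that are constant on a subinterval up to an exponentially small error. On such profiles the model sees individual values of $f$.

\begin{lemma}\label{l3}
Let $I\subset\Omega$ be an open interval and $0<\eta<1$. There are a compact interval $E\subset I$ and constants $c_I,C_I>0$, depending only on $\A,I,\eta$, with the following property. For every $m$ there is a function $\Theta$, equal to $1$ on $E$ and to $0$ outside $I$, such that
\begin{gather}
\|\Theta\|\le\|\one_I\|,\quad
\|\Theta\one_{I\setminus E}\|\le\|\one_{I\setminus E}\|\le\eta\|\one_I\|,\label{pl1}\\
\|\Theta\|_\infty\le C_I,\qquad\|Q\Theta\|\le C_Ie^{-c_Im}.\label{pl2}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Choose $E$ with $\|\one_{I\setminus E}\|\le\eta\|\one_I\|$. Choose $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and $\chi=1$ near $E$. Let $v$ solve the wave equation
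\[
v_{ss}=\rho^{-1}(\rho a_2v_p)_p,\qquad v(0)=\chi,\quad v_s(0)=0,
\]
with Dirichlet conditions. The Dirichlet operator is negative, so $\|v(s)\|\le\|\chi\|$. Conservation of energy bounds $\|v(s)\|_\infty$ uniformly in $s$.

Both $v$ and $v-1$ solve the equation locally, and the propagation speed is at most $\max\sqrt{a_2}$. Hence there is $r>0$ such that, for $|s|\le r$, the function $v(s)$ has compact support in $I$ and equals $1$ on $E$. For these $s$, the function $v$ also satisfies the boundary conditions of $\A$. Therefore
\[
\langle v(s),\phi_j\rangle=\cos(\omega_js)\langle\chi,\phi_j\rangle
\quad\text{if }\lambda_j=-\omega_j^2<0,\ \omega_j>0 .
\]
For large $m$ put $n=\lfloor r\omega_{m+1}/e\rfloor\ge1$. Let $\Theta$ be the expectation of $v(s_1+\dots+s_n)$, where the $s_i$ are independent and uniform on $[-r/n,r/n]$. For $j>m$,
\[
|\langle\Theta,\phi_j\rangle|=\Big|\frac{\sin(\omega_jr/n)}{\omega_jr/n}\Big|^n|\langle\chi,\phi_j\rangle|\le e^{-n}|\langle\chi,\phi_j\rangle| .
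\]
Since $\omega_{m+1}\ge cm$, this gives \eqref{pl2}. For the finitely many remaining $m$, take $\Theta=\chi$ and enlarge $C_I$. Finally, $\|\Theta\|\le\|\chi\|\le\|\one_I\|$, and subtracting $\|\one_E\|^2$ from the squares gives \eqref{pl1}.
\end{IEEEproof}

The next lemma extends the fit from slow states to states in $\V$. The constant $L$ enters only through the condition on $m$.

\begin{lemma}\label{l4}
Let $S=2(\ell+\delta)+1$ and $0<\eta<1$. There is $M_\eta\ge1$, depending only on $\A,\ell,\delta,\eta$, such that the following holds under Assumption~\ref{a1} if $m\ge M_\eta\log(2+L)$. First, $\|Qv\|_{-1}\le\eta\|v\|$ for all $v\in\Hs$. Second, every $\xi\in\V$ with $\|\xi\|_1\le R/M_\eta$ satisfies $\|f(\xi)\|\le S\|\xi\|$ and
\begin{equation}\label{ext}
\min_{\substack{\Delta\in\Hs_m\\ \|\Delta\|\le\delta\|P\xi\|}}\|f(\xi)-F(P\xi)-\Delta\|_{-1}\le\eta\|\xi\|_1 .
\end{equation}
\end{lemma}
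\begin{IEEEproof}
The first claim holds for large $M_\eta$ because $\lambda_{m+1}\to-\infty$. Also, for any fixed $c>0$, the number $(1+L)e^{-cm}$ is as small as we wish when $M_\eta$ is large, uniformly in $L$. Below, $C$ depends only on $\A,\ell,\delta$.

\textit{Step 1: A sector bound.} Apply Lemma~\ref{l3}, with $1/4$ in place of $\eta$, to the interior of $\Omega$. This gives $E$ and $\Theta$. Apply it in the same way to the interior of $E$ to get $\tilde\Theta$. With $a=\|\one_\Omega\|$, \eqref{pl1} gives $\|\Theta\|,\|\tilde\Theta\|\le a$ and
\[
\langle1,\tilde\Theta\rangle\ge\tfrac78\|\one_E\|^2\ge\tfrac12a^2 .
\]
Since $\Theta=1$ wherever $\tilde\Theta\ne0$, for every $z\in\R$ we have
\begin{align*}
f(z)\langle1,\tilde\Theta\rangle&=\langle Pf(zP\Theta),\tilde\Theta\rangle+\langle f(zP\Theta),Q\tilde\Theta\rangle\\
&\quad+\langle f(z\Theta)-f(zP\Theta),\tilde\Theta\rangle .
\end{align*}
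For $|z|\le R/a$, the modulus of the right side is at most
\[
|z|\big((\ell+\delta)a^2+La\|Q\tilde\Theta\|+La\|Q\Theta\|\big).
\]
By \eqref{pl2}, for large $M_\eta$,
\begin{equation}\label{sec}
|f(z)|\le S|z|\quad\text{for }|z|\le R/a .
\end{equation}
In particular, $\|f(\xi)\|\le S\|\xi\|$.

\textit{Step 2: A staircase with the same mean reaction.} Fix a partition of $\Omega$ into finitely many intervals $I_i$ of length at most $\eta$. Let $\Pi$ be the orthogonal projection onto the corresponding step functions. The Poincar\'e inequality gives $\|v-\Pi v\|\le C\eta\|v\|_1$. By duality, $\|v-\Pi v\|_{-1}\le C\eta\|v\|$.

Since $f(\xi)$ is continuous, $\xi$ takes a value $z_i$ on $\bar I_i$ such that $f(z_i)$ is the weighted mean of $f(\xi)$ over $I_i$. Put $\xi^\flat=\sum_iz_i\one_{I_i}$. Then $f(\xi^\flat)=\Pi f(\xi)$, and so
\[
\|\xi^\flat-\xi\|+\|f(\xi^\flat)-f(\xi)\|_{-1}\le C\eta\|\xi\|_1 .
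\]

\textit{Step 3: A slow staircase.} Take $E_i,\Theta_i$ from Lemma~\ref{l3} for $I_i$ and $\eta$, and put $\xi^\sharp=\sum_iz_i\Theta_i$. For large $M_\eta$, the values of $\xi^\flat$ and $\xi^\sharp$ lie in the range covered by \eqref{sec}. The two functions agree on $\bigcup_iE_i$. By \eqref{pl1}, each has norm at most $\eta a\|\xi\|_\infty$ on the complement. Hence
\[
\|\xi^\sharp-\xi^\flat\|+\|f(\xi^\sharp)-f(\xi^\flat)\|\le C\eta\|\xi\|_1 .
\]
By \eqref{pl2}, $(1+L)\|Q\xi^\sharp\|\le\eta\|\xi\|_1$ for large $M_\eta$. Thus $\tilde x=P\xi^\sharp$ satisfies $\|\tilde x\|\le R$, $\|f(\tilde x)\|\le C\|\xi\|_1$ and
\[
\|\tilde x-P\xi\|+\|Pf(\tilde x)-f(\xi)\|_{-1}\le C\eta\|\xi\|_1 ,
\]
where the first claim was used to discard $Qf(\tilde x)$.

By Assumption~\ref{a1}, $\tilde\Delta=Pf(\tilde x)-F(\tilde x)$ has norm at most $\delta\|\tilde x\|$. Let $\Delta$ be its nearest point in the ball of radius $\delta\|P\xi\|$ about $0$ in $\Hs_m$. Then
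\[
\|\Delta-\tilde\Delta\|+\|F(\tilde x)-F(P\xi)\|\le(\delta+\ell)\|\tilde x-P\xi\| .
\]
This proves \eqref{ext} with $C\eta$ in place of $\eta$. Since $C$ does not depend on $\eta$, the lemma follows.
\end{IEEEproof}

\subsection{Stability of the PDE System}
\begin{theorem}\label{t1}
There is a constant $M$, depending only on $\A$, $\B_1$, $\B_2$, $\Cc$, on $K,h,\sigma$, and on the numbers $\ell,\delta,\alpha,\gamma$, with the following property. Let Assumptions~\ref{a1} and~\ref{a2} hold, and let
\[
m\ge M\log(2+L).
\]
If $\xi_0\in\V$ and $\|\xi_0\|_1+\|d\|_\infty\le R/M$, then the solution of \eqref{pde}--\eqref{ctrl} satisfies
\[
\|\xi(t)\|_1\le M\big(e^{-\alpha t}\|\xi_0\|_1+\|d\|_\infty\big),\qquad t\ge0 .
\]
For $R=\infty$ the estimate is global.
\end{theorem}
\begin{IEEEproof}
The number $\eta\in(0,1)$ is fixed at the end, and the constants $C$ do not depend on it or on $T$. Suppose that $m\ge M_\eta\log(2+L)$ and that $\|\xi(t)\|_1\le R/M_\eta$ on $[0,T]$.

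Put $\nu=\mu+\alpha$. For $j=-1,0$ the spectral theorem gives
\[
\|e^{t(\A-\nu)}v\|_{j+1}\le t^{-1/2}e^{-(\alpha+1/2)t}\|v\|_j .
\]
Thus solutions of $\dot\zeta=(\A-\nu)\zeta+v$ satisfy
\begin{equation}\label{smooth}
[\zeta]_{j+1}\le\|\zeta(0)\|_{j+1}+C[v]_j .
\end{equation}
Let $\hat y(t)=y(t_k)$ on $[t_k,t_{k+1})$. Either $t-t_k<h$ or $|\hat y(t)|\le(1+\sigma)|y(t)|$, so $[u]\le C[\xi]$. By \eqref{smooth} and $\|f(\xi)\|\le S\|\xi\|$,
\begin{equation}\label{h1}
[\xi]_1\le\|\xi_0\|_1+C([\xi]+[d]).
\end{equation}

Let $\Delta_0(t)$ be the minimizer in \eqref{ext}. It is unique, and hence continuous in $t$. Then
\[
f(\xi)=F(P\xi)+\Delta_0+r,\qquad[r]_{-1}\le\eta[\xi]_1 .
\]
The remainder $r$ is small only in a weak norm, so we filter it. Define $\zeta$ by $\zeta(0)=Q\xi_0$ and
\[
\dot\zeta=(\A-\nu)\zeta+r+Q(\B_2u+\B_1d+\nu\xi).
\]
By \eqref{smooth} and the first claim of Lemma~\ref{l4},
\begin{equation}\label{zeta}
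[\zeta]\le\|\xi_0\|+C\eta([\xi]_1+[d]).
\end{equation}
The functions $Q\zeta$ and $Q\xi$ solve the same initial value problem. Therefore $x=\xi-\zeta=P\xi-P\zeta$ lies in $\Hs_m$, and
\[
\dot x=\A x+F(P\xi)+\Delta_0-P\B_2K\hat y+P\B_1d+\nu P\zeta .
\]

We now put this equation in the form \eqref{slow}. Let $\Delta$ be the point nearest to $\Delta_0$ with $\|\Delta\|\le\delta\|x\|$. Then
\[
\|\Delta-\Delta_0\|+\|F(P\xi)-F(x)\|\le(\delta+\ell)\|\zeta\| .
\]
On $[t_k,t_k+h)$ put $q=\Cc x(t_k)$, so that $|q-\hat y|=|\Cc\zeta(t_k)|$. On $[t_k+h,t_{k+1})$ the trigger gives
\[
|\hat y-\Cc x|\le\sigma|\Cc x|+(1+\sigma)|\Cc\zeta| .
\]
There, let $q$ be the point nearest to $\hat y$ with $|q-\Cc x|\le\sigma|\Cc x|$. Altogether $[q-\hat y]\le C[\zeta]$. Thus $x$ solves \eqref{slow} with $[w]\le C([\zeta]+[d])$. Assumption~\ref{a2} and \eqref{zeta} give
\[
[\xi]\le[x]+[\zeta]\le C\big(\|\xi_0\|+[d]+\eta[\xi]_1\big).
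\]
Insert this in \eqref{h1}, and fix $\eta$ small enough to absorb the last term. We obtain $[\xi]_1\le C_*(\|\xi_0\|_1+[d])$ with $C_*\ge1$. Since $[d]\le e^{\alpha T}\|d\|_\infty$,
\[
\|\xi(T)\|_1\le C_*\big(e^{-\alpha T}\|\xi_0\|_1+\|d\|_\infty\big).
\]
Take $M=2C_*M_\eta$. For finite $R$, the right side is at most $R/(2M_\eta)$, so by continuity $\|\xi(t)\|_1$ never reaches $R/M_\eta$. Hence the estimate holds for all $T$.
\end{IEEEproof}

\begin{remark}
When models of different orders are compared, the same $M$ serves as long as the controller and the numbers $\ell,\delta,\alpha,\gamma$ are the same. Lemma~\ref{l5} gives such a family. For finite $R$, a locally Lipschitz $f$ is also covered. Take $L$ on an interval containing all values of the functions $x\in\Hs_m$ with $\|x\|\le R$ and $\xi\in\V$ with $\|\xi\|_1\le R$, and extend $f$ by constants outside it.
\end{remark}

\subsection{Visibility of a Reaction in the Slow Model}
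From now on we work on the rod
\begin{equation}\label{rod}
\Omega=[0,\tfrac\pi2],\quad\A=\partial_p^2,\quad\xi(0,t)=\xi_p(\tfrac\pi2,t)=0 .
\end{equation}
Here $\phi_j=2\pi^{-1/2}\sin(n_jp)$ and $\lambda_j=-n_j^2$, with $n_j=2j-1$. For a Lipschitz function $g$ with $g(0)=0$, define
\[
s(g)=\sup_{z\ne0}\frac{|g(z)|}{|z|},\qquad
\delta_m(g)=\sup_{0\ne x\in\Hs_m}\frac{\|Pg(x)\|}{\|x\|} .
\]
The first number is the sector bound of $g$. The second is the relative error that $g$ causes in the slow model. Put
\[
\Phi_m(\varepsilon)=\min\big\{\varepsilon^{1/(4m)},\ \sqrt m\,\varepsilon^{1/(2m)}\big\}.
\]

\begin{theorem}\label{t2}
On the rod \eqref{rod}, the following hold with absolute constants $c_0>0$ and $C_0\ge1$.

(a) Every $L$-Lipschitz $g$ with $g(0)=0$ and $s(g)=H>0$ satisfies, for all $m\ge1$,
\[
\delta_m(g)\ge c_0H\,\Phi_m(H/L).
\]

(b) For $0<4H\le L$, the function
\begin{equation}\label{spike}
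g_{H,L}(z)=\sum_{j\in\mathbb Z}\big(H2^j-L|z+2^j|\big)_+
\end{equation}
is $L$-Lipschitz, has $s(g_{H,L})=H$, and satisfies, for all $m\ge1$,
\[
\delta_m(g_{H,L})\le C_0H\,\Phi_m(H/L).
\]
\end{theorem}
\begin{IEEEproof}
Part (a) is proved in Appendix~\ref{app}. For (b), put $\varepsilon=H/L\le1/4$ and $g=g_{H,L}$. The terms of \eqref{spike} have disjoint supports and are $L$-Lipschitz. The $j$th term is at most $H|z|$, with equality at $z=-2^j$. This gives the first two claims.

Fix $x\in\Hs_m$ and consider the subsets of $\Omega$
\[
E_j=\{|x+2^j|\le\varepsilon2^j\},\quad O_j=\{|x+2^j|<2^{j-1}\}.
\]
Let $I$ be a component of $O_j$. Since $x(0)=0$, we have $|x+2^j|=2^{j-1}$ at the left end of $I$. The function $x+2^j$ is an exponential sum with $2m+1$ terms. Lemma~\ref{l1} gives $|E_j\cap I|\le C(2\varepsilon)^{1/(2m)}|I|$. As $E_j\subset O_j$, summing over the components gives
\[
|E_j|\le C\varepsilon^{1/(2m)}|O_j| .
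\]
On $O_j$ we have $2^{j-1}<|x|<3\cdot2^{j-1}$, so each point lies in at most two of these sets. Hence
\begin{align*}
\|g(x)\|^2&\le H^2\sum_j4^j|E_j|\le CH^2\varepsilon^{1/(2m)}\|x\|^2,\\
\|g(x)\|_{L^1}&\le H\sum_j2^j|E_j|\le CH\varepsilon^{1/(2m)}\|x\| .
\end{align*}
The result follows from $\|Pv\|\le\|v\|$ and $\|Pv\|\le2\sqrt{m/\pi}\,\|v\|_{L^1}$.
\end{IEEEproof}

\section{Examples}\label{s5}
\subsection{A Catalytic Rod With a Hidden Obstacle}
On the rod \eqref{rod}, consider
\begin{equation}\label{ex}
\xi_t=\xi_{pp}+\kappa\xi+g(\xi)+\bar b(p)u,\qquad y=\langle\xi,\bar c\rangle,
\end{equation}
where $\kappa=1.65$, $p_0=\pi/10$ and
\[
\bar b=\one_{[0,p_0]},\qquad\bar c(p)=\sin\big(\tfrac54(p-p_0)\big)\one_{[p_0,\pi/2]}(p).
\]
The linear part is the symmetric half of the catalytic rod in \cite[Example~1]{Sun}, with a different actuator and sensor. The function $g$ is the unknown part of the reaction. Put $\bar b_j=\langle\bar b,\phi_j\rangle$, $\bar c_j=\langle\bar c,\phi_j\rangle$, $x_j=\langle x,\phi_j\rangle$ and
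\[
K=1.3/(\bar b_1\bar c_1).
\]
We use either the linear model $F(x)=\kappa x$ or the model
\begin{equation}\label{nn}
F(x)=\sum_{j=1}^m\frac\kappa\iota\tanh(\iota x_j)\phi_j,\qquad\iota>0 .
\end{equation}
The latter is a bias-free bipolar sigmoid network with $m$ neurons. Both have $\ell=\kappa$.

\begin{lemma}\label{l5}
There are $h,\sigma,\alpha,\gamma>0$ and $\delta_0\in(0,1]$, independent of $m$ and $\iota$, such that both models satisfy Assumption~\ref{a2} for every $\delta\le\delta_0$. With the same controller, \eqref{ex} is globally exponentially stable in $\Hs$ for every Lipschitz $g$ with $s(g)\le\delta_0$.
\end{lemma}
\begin{IEEEproof}
Integration by parts gives
\[
\bar c_j=\tfrac54\phi_j(p_0)\big/\big(\tfrac{25}{16}-n_j^2\big).
\]
In particular $\bar c_1>0$. Since $|\sin np|\le n\sin p$ on $\Omega$,
\[
|\bar b_j|\le n_j\bar b_1,\qquad|\bar c_j|\le\frac{(9/16)n_j}{n_j^2-25/16}\,\bar c_1\quad(j\ge2).
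\]
Define
\[
\Sigma_\alpha=\sum_{j\ge2}\frac{|\bar b_j\bar c_j|}{\bar b_1\bar c_1(n_j^2-\kappa-\alpha)} .
\]
For $n\ge3$ we have $(n^2-25/16)(n^2-\kappa)\ge\frac23n^4$. Thus $\Sigma_0\le\frac{27}{32}(\frac{\pi^2}8-1)<0.2$. Since $3\cdot1.3\cdot0.2<1$, we can fix $\alpha\in(0,0.65)$ with
\begin{equation}\label{sg}
\Big(1+\frac{1.3}{0.65-\alpha}\Big)1.3\,\Sigma_\alpha<1 .
\end{equation}

Take a solution of \eqref{slow}, and put $v=\Delta+w$, $e=q-\Cc x$ and $Z=\|x(0)\|+[v]+[e]$. For both models,
\[
\dot x_j=(\vartheta_j(t)-n_j^2)x_j-K\bar b_jq+v_j,\quad0\le\vartheta_j\le\kappa .
\]
Let $y_1=\bar c_1x_1$ and $y_2=\sum_{j\ge2}\bar c_jx_j$, so that $q=y_1+y_2+e$. Then
\[
\dot y_1=(\vartheta_1-2.3)y_1-1.3(y_2+e)+\bar c_1v_1 ,
\]
and the modes $j\ge2$ have damping at least $n_j^2-\kappa\ge7.35$. Variation of constants gives
\[
[y_1]\le\frac{1.3\,[y_2]}{0.65-\alpha}+CZ,\quad[y_2]\le1.3\,\Sigma_\alpha[q]+CZ .
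\]
By \eqref{sg}, $[q]\le CZ$, and then $[x]\le CZ$. These constants do not depend on $h$ or $\sigma$.

The hold error is handled by the usual compactness argument (compare \cite{LRT,KM}). After the waiting time, $|e|\le\sigma\|\bar c\|\|x\|$. During it,
\begin{align*}
|e(t)|&\le\|\exp((t-t_k)\A)\bar c-\bar c\|\,\|x(t_k)\|\\
&\quad+C\int_{t_k}^t(\|x\|+|q|+\|v\|)\,ds .
\end{align*}
By strong continuity of the semigroup, $[e]\le Z/2$ for small $h,\sigma>0$, uniformly in $m$. Therefore
\[
[x]\le C(\|x(0)\|+\delta[x]+[w]),
\]
and a small $\delta_0$ proves the first claim. The same estimates hold for mild solutions with all modes retained. Taking $F(\xi)=\kappa\xi$, $\Delta=g(\xi)$ and $w=0$ proves the second.
\end{IEEEproof}

Fix the controller of Lemma~\ref{l5}. Let $\delta^*(m,L)$ be the supremum of all $\delta\ge0$ such that \eqref{ex} is globally exponentially stable for every $L$-Lipschitz $g$ with $g(0)=0$ and $\delta_m(g)\le\delta$.

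\begin{theorem}\label{t3}
(a) Let $\bar K>0$, $H=2+60\bar K$, $L\ge4H$ and $g=g_{H,L}$. Consider any solution of \eqref{ex} with $\xi_0\in\V$, $\xi_0\ge0$ and $y(0)>0$, whose input is measurable and satisfies
\begin{equation}\label{gain}
|u(t)|\le\bar K\max_{0\le s\le t}|y(s)| .
\end{equation}
Then $y(t)\ge e^{t/24}y(0)$ for all $t\ge0$.

(b) There are $c,C,L_0>0$ such that, for all $m\ge1$ and $L\ge L_0$,
\[
c\,\Phi_m(1/L)\le\delta^*(m,L)\le C\,\Phi_m(1/L).
\]
\end{theorem}
\begin{IEEEproof}
(a) Write $f(z)=\kappa z+g(z)$ and $Y(t)=\max_{[0,t]}|y|>0$. Fix $t$, and choose $z=2^j$ with $Y(t)/60\le z<Y(t)/30$. On $[0,t]$,
\[
f(-z)+\bar bu\ge(H-\kappa)z-\bar KY(t)\ge0 .
\]
So the constant $-z$ is a lower barrier. Indeed, $\varphi=(-z-\xi)_+$ vanishes at $p=0$ and at time $0$. Testing \eqref{ex} against it gives, almost everywhere on $[0,t]$,
\[
\tfrac12\tfrac d{ds}\|\varphi\|^2\le-\langle f(\xi)-f(-z),\varphi\rangle\le(\kappa+L)\|\varphi\|^2 .
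\]
Hence $\varphi=0$, and $\xi(p,t)\ge-Y(t)/30$ for all $p$ and $t$.

Now test \eqref{ex} against $\bar c$. Since $\langle\bar b,\bar c\rangle=0$, integration by parts gives
\[
\dot y=\big(\kappa-\tfrac{25}{16}\big)y+\tfrac54\xi(p_0,t)+\langle g(\xi),\bar c\rangle .
\]
We have $g\ge0$, $\bar c\ge0$ and $\kappa-\frac{25}{16}=\frac7{80}>\frac1{12}$. Thus, almost everywhere on $\{y\ge0\}$,
\[
\dot y\ge y/12-Y/24 .
\]
On the maximal initial interval where $y>Y/2$, the function $y$ increases, so $y=Y$ there. By continuity this interval cannot end. Therefore $\dot y\ge y/24$ almost everywhere.

(b) The controller \eqref{ctrl} satisfies \eqref{gain} with $\bar K=K$. Put $H=2+60K$ and $L_0=4H$. By (a) and Theorem~\ref{t2}(b),
\[
\delta^*(m,L)\le C_0H\Phi_m(H/L)\le C_0H^{3/2}\Phi_m(1/L).
\]
Conversely, if $s(g)>\delta_0$, then Theorem~\ref{t2}(a) gives
\[
\delta_m(g)>c_0\delta_0\Phi_m(\delta_0/L)\ge c_0\delta_0^{3/2}\Phi_m(1/L).
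\]
So $\delta_m(g)\le c_0\delta_0^{3/2}\Phi_m(1/L)$ forces $s(g)\le\delta_0$, and Lemma~\ref{l5} gives stability.
\end{IEEEproof}

\begin{corollary}\label{c1}
Fix $\delta\in(0,\delta_0]$, $\bar K\ge K$ and $R\in(0,\infty]$. Use the linear model if $R=\infty$. Otherwise use the network \eqref{nn} with $\kappa\iota^2R^2\le\delta$. There are $c,L_1>0$, depending only on $\delta$ and $\bar K$, such that the following holds whenever
\[
L\ge L_1,\qquad1\le m\le c\log L .
\]
There is a reaction $f(z)=\kappa z+g(z)$ for which Assumptions~\ref{a1} and~\ref{a2} hold, with the constants of Lemma~\ref{l5}. Yet every solution of \eqref{ex} that starts from $a\sin p$, $a>0$, and satisfies \eqref{gain} has $y(t)\ge e^{t/24}y(0)>0$. In particular, $\log(2+L)$ in Theorem~\ref{t1} cannot be replaced by any function that is $o(\log L)$.
\end{corollary}
\begin{IEEEproof}
Let $H=2+60\bar K$ and $g=g_{H,L-\kappa}$. Choose $L_1$ so that $(L-\kappa)/H\ge\max\{4,\sqrt L\}$ for $L\ge L_1$. Then $f$ is $L$-Lipschitz, and Theorem~\ref{t2}(b) gives $\delta_m(g)\le C_0HL^{-1/(8m)}$. This is at most $\delta/2$ when
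\[
m\le\frac{\log L}{8\log(2C_0H/\delta)} .
\]
Since $|\tanh s-s|\le|s|^3/3$, the network satisfies $\|F(x)-\kappa x\|\le\delta\|x\|/3$ for $\|x\|\le R$. So Assumption~\ref{a1} holds for either model. Lemma~\ref{l5} and Theorem~\ref{t3}(a) give the rest.
\end{IEEEproof}

\begin{remark}
In Corollary~\ref{c1}, even the exact $m$-mode Galerkin system is globally exponentially stable under the controller of Lemma~\ref{l5}, because $\delta_m(g)\le\delta_0$. Condition \eqref{gain} allows dynamic and nonlinear controllers and any sampling rule. The failure therefore cannot be repaired by a shorter waiting time or another trigger. There is no conflict with \cite[Theorem~5]{Sun}, whose threshold depends on the Lipschitz constant. The corollary shows that some such dependence is unavoidable.
\end{remark}

\subsection{A Position-Dependent Reaction}\label{s5b}
Theorem~\ref{t1} relies on $f$ being the same at every position. On the rod \eqref{rod}, take
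\[
f(p,z)=L\cos(4mp)\,z,\qquad L=7m .
\]
Products of two functions in $\Hs_m$ are combinations of $\cos(2ip)$ with $0\le i<2m$, and these are orthogonal to $\cos(4mp)$. So $Pf(\cdot,x)=0$ on $\Hs_m$. The model $F=0$ is exact, and it satisfies Assumption~\ref{a2} with $K=0$, $\delta=0$, $\alpha=1/2$ and $\gamma=2$.

Put $\varepsilon=L/(16m^2)<1$ and $v=(1+\varepsilon\cos4mp)\sin p$. Direct integration gives
\begin{align*}
\frac{\langle f(\cdot,v),v\rangle-\|v'\|^2}{\|v\|^2}&=-1+\frac{2\varepsilon L-16m^2\varepsilon^2}{2+\varepsilon^2}\\
&\ge-1+\frac{L^2}{48m^2}>0 .
\end{align*}
Thus the PDE has a positive eigenvalue. For position-dependent reactions, $L/7$ modes can be too few even when the fit is exact.

\section{Conclusion}\label{s6}
For one-dimensional parabolic PDEs with a Lipschitz reaction $f(\xi)$, a robust ISS certificate with given constants transfers from a fitted Galerkin model once the model has order $\log L$ modes. An explicit rod shows that this order is necessary in the worst case. On that rod, the tolerable model error is determined up to constants for every $m$ and all large $L$. The fit was assumed to hold on a whole ball, and its verification from finitely many noisy samples was not studied. The transfer of the $H_\infty$ attenuation level also remains to be investigated.

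\appendices
\section{Proof of Theorem~\ref{t2}(a)}\label{app}
We probe $g$ with multiples of a maximally flat slow profile. The response is a convolution of $g(z)/z$ in the variable $\log|z|$. We choose the test function so that the kernel is log-convex, and then invert it with Lemma~\ref{l2}. All constants are absolute.

\textit{Step 1: The profile.} Put $\tau=\pi/2-p$. The space $\Hs_m$ consists of the products of $\cos\tau$ with polynomials of degree less than $m$ in $\sin^2\tau$. Let $I_m=\int_0^{\pi/2}\sin^{2m-1}s\,ds\ge1/(2m)$ and
\begin{equation}\label{theta}
\theta(\tau)=\frac1{I_m}\int_\tau^{\pi/2}\!\sin^{2m-1}s\,ds=\cos\tau\sum_{j=0}^{m-1}\beta_j\sin^{2j}\tau,
\end{equation}
where $\beta_j=4^{-j}\binom{2j}j$. To check the second equality, note that $(2j+2)\beta_{j+1}=(2j+1)\beta_j$. The derivative of the right side therefore telescopes to a multiple of $\sin^{2m-1}\tau$, and both sides agree at $0$ and $\pi/2$. Thus $\theta\in\Hs_m$ decreases from $1$ to $0$, and
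\begin{equation}\label{flat}
1-\theta(\tau)\le\tau^{2m}.
\end{equation}

\textit{Step 2: The test function.} For $N\in\{1,2,4,\dots\}$ with $2N\le m+1$, define
\[
J_n=\Big(\frac{\sin n\tau}{n\sin\tau}\Big)^4,\qquad W=\sum_{n=1,2,4,\dots,N}\frac nNJ_n .
\]
The function $J_n$ has degree $2n-2$ in $\sin^2\tau$, so $\psi=W\cos\tau\in\Hs_m$. On $(0,\pi/2]$ and for $i=0,1,2$,
\[
|J_n^{(i)}|\le Cn^i(1+n\tau)^{-4}.
\]
This follows from Bernstein's inequality when $n\tau\le1$, and from the product rule otherwise. Summing geometric series gives
\[
|W^{(i)}|\le CN^{-1}\min\{N,1/\tau\}^{i+1}.
\]
The largest $n$ in the sum with $n\tau\le\pi/2$ has $J_n(\tau)\ge(2/\pi)^4$. Hence
\begin{equation}\label{wlow}
W\ge cN^{-1}\min\{N,1/\tau\}.
\end{equation}
Consequently $\|\psi\|\le CN^{-1/2}$ and $|W^{(i)}|\le C\tau^{-i}W$. The function $U=-W'/W$ vanishes at $\pi/2$. So, for an absolute constant $C_1$,
\begin{equation}\label{U}
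|U'|\le C_1/\sin^2\tau,\qquad|U|\le C_1\cot\tau .
\end{equation}
If $N=1$, then $U=0$.

\textit{Step 3: The convolution.} Choose a sign so that $G(v)=g(\pm e^{-v})/(\pm e^{-v})$, $v\in\R$, has $\|G\|_\infty=H$. Since $H\le L$, the function $G$ is $2L$-Lipschitz. The substitution $\varsigma=-\log\theta(\tau)$ maps $(0,\pi/2)$ increasingly onto $(0,\infty)$. It gives
\[
\Gamma(v):=\frac{\langle g(\pm e^{-v}\theta),\psi\rangle}{\pm e^{-v}}=\int_0^\infty G(v+\varsigma)k(\varsigma)d\varsigma ,
\]
where $k\,d\varsigma=\theta\psi\,d\tau$, that is, $k=I_m\theta^2\psi/\sin^{2m-1}\tau$. The kernel $k$ is positive and integrable. Since $\theta,\psi\in\Hs_m$,
\begin{equation}\label{Gup}
\|\Gamma\|_\infty\le\delta_m(g)\|\theta\|\|\psi\|\le C\delta_m(g)N^{-1/2}.
\end{equation}

\textit{Step 4: Log-convexity.} We claim that $k$ is log-convex if $N=1$ or $m+1\ge2C_1$. Put
\[
D=(2m-1)\cot\tau+\tan\tau,\qquad\Psi=\theta/\sin^{2m-1}\tau .
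\]
Then $d\tau/d\varsigma=I_m\Psi$, and
\[
\frac{d\log k}{d\varsigma}=-2-I_m(D+U)\Psi .
\]
It suffices to show that $(D+U)\Psi$ is nonincreasing in $\tau$. By \eqref{theta},
\[
D\Psi=\big((2m-1)\cos^2\tau+\sin^2\tau\big)\sum_{j=0}^{m-1}\beta_j\sin^{2j-2m}\tau .
\]
The first factor is nonincreasing. The logarithmic derivative of the sum is $-\cot\tau$ times the average of $2m-2j$ with weights $\beta_j\sin^{2j}\tau$. These weights decrease in $j$, so the average is at least the unweighted one, which is $m+1$. Thus
\[
(D\Psi)'\le-(m+1)D\Psi\cot\tau .
\]
Formula \eqref{theta} also gives $0\le-\Psi'/\Psi\le D$. Moreover, $D\cot\tau\ge1/\sin^2\tau$. By \eqref{U},
\[
|(U\Psi)'|\le2C_1D\Psi\cot\tau .
\]
This proves the claim. A positive, integrable, log-convex function on $(0,\infty)$ is nonincreasing, so Lemma~\ref{l2} applies to every positive multiple of $k$.

\textit{Step 5: Inversion.} Put $\varepsilon=H/(8L)$ and $\varrho=(\varepsilon/2)^{1/(2m)}<1$. If $m+1\ge2C_1$, let $N$ be the largest power of two not exceeding $\min\{(m+1)/2,1/\varrho\}$. Otherwise let $N=1$. In both cases
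\[
c\min\{m,1/\varrho\}\le N\le1/\varrho .
\]
For $\tau\le\varrho$, \eqref{flat} gives $\theta\ge1-\varepsilon/2$, hence $\varsigma\le\varepsilon$. There \eqref{wlow} gives $\psi\ge c$. Therefore
\[
k_0:=\int_0^\varepsilon k\ge\int_0^\varrho\theta\psi\,d\tau\ge c\varrho .
\]

Let $\lambda=3/k_0$, and let $r$ solve $r+\lambda k*r=\lambda k$. By Lemma~\ref{l2}, the function $\bar r(\varsigma)=1-\int_0^\varsigma r$ is nonnegative and nonincreasing. Integrating the equation for $r$ gives $\bar r+\lambda k*\bar r=1$. Hence $\bar r(\varepsilon)(1+\lambda k_0)\le1$, so
\[
\int_0^\varepsilon r\ge\frac34,\qquad\int_\varepsilon^\infty r\le\frac14 .
\]
The equation for $r$ and Fubini's theorem give
\[
\int_0^\infty\! G(v+\varsigma)r(\varsigma)d\varsigma=\lambda\Gamma(v)-\lambda\int_0^\infty\!\Gamma(v+\varsigma)r(\varsigma)d\varsigma .
\]
The modulus of the right side is at most $2\lambda\|\Gamma\|_\infty$. That of the left side is at least
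\[
\tfrac34|G(v)|-2L\varepsilon-\tfrac14H=\tfrac34|G(v)|-\tfrac12H .
\]
Taking the supremum over $v$ gives $\|\Gamma\|_\infty\ge Hk_0/24$. With \eqref{Gup},
\[
\delta_m(g)\ge cH\varrho\sqrt N\ge cH\min\{\sqrt m\,\varrho,\sqrt\varrho\}.
\]
Finally $\varrho\ge\frac14(H/L)^{1/(2m)}$, which completes the proof.\hfill$\blacksquare$

\end{document}
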